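# Narrow Spiked Random Networks: Minimum Width for One Output and for Many Outputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper asks how narrow Gelenbe's random neural network (GNN) can be while it remains a universal approximator. We consider feedforward GNNs with connections between consecutive layers only, unrestricted depth and clamped outputs, which must uniformly approximate every continuous map from $[0,1]^s$ to $\mathbb R^m$. We prove that the least sufficient width is $s+1$ when $m=1$, and exactly $m$ when $m\ge 5s/3+1$. In contrast, for $s<m\le 2s$ a multilayer perceptron needs width at least $s+\lfloor m/2\rfloor$, whatever continuous activation functions it uses. Thus for $5s/3+1\le m\le 2s-2$ the spiked network is universal at a width at which no such perceptron is, and the gap reaches about $s/6$ neurons per layer. We also find the least width for one input and any number of outputs.

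***Index Terms*—** Function approximation, minimum width, random neural networks, spiked neural networks.

## I. INTRODUCTION

A universal approximation theorem guarantees that some network of a given kind comes close to a desired mapping. It leaves open which resources must grow with the accuracy and which can be held fixed. One such resource is the *width*, the largest number of neurons in a hidden layer.

For the multilayer perceptron (MLP), the width needed for uniform approximation with $s$ inputs and $m$ outputs has been studied closely. With rectified linear units it lies between $s+1$ and $s+m$ [5], and it equals three when $s=1$ and $m=2$ [7]. For activations that are limits of injective functions, the lower bound $s+1$ persists [6], and width $m+1$ is necessary when $s<m\le 2s$ [9]. Hwang [8] reduced the problem to one about embeddings and obtained the upper bound $\max(2s+1,m)$, plus at most two neurons depending on the activation. Chu and Weinkove [10] connect the minimum width with immersions of real projective space. These obstructions are topological: if discontinuous threshold units are admitted, width $\max(s+1,m)$ suffices [7].

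The present paper concerns the GNN [2], a spiked stochastic model whose stationary response is a continuous function of its inputs. Gelenbe, Mao and Li [1] proved that its clamped and bipolar versions are universal approximators. They use a separate subnetwork for each term of a polynomial, treat the outputs one at a time, and leave minimal representations open. Later work bounds the number of layers [3] and gives a further constructive proof (see [4]). We know of no earlier bound on the width of a GNN that is independent of the accuracy.

Let $w(s,m)$ be the minimum width of the layered GNN, defined in Section II. We prove that

$$\max(s+1,m)\le w(s,m)\le s+m,$$

and our main result is that

$$w(s,m)=m\qquad\text{whenever } m\ge 5s/3+1 .$$

In this range the hidden layers need no more neurons than the output layer. Each MLP neuron applies its nonlinearity to a single linear form. A GNN neuron divides one linear form, its excitation, by another, its inhibition. We show that a layer of such neurons can multiply a vector in place by a variable and possibly singular matrix, and that this operation can create all the self-intersections of the target map at once. No choice of continuous activations lets an MLP of the same width do this.

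Section II recalls the GNN and defines its layered form. Section III proves the general bounds, then the main result, then the comparison with the MLP, and finally settles the case of one input. Section IV gives conclusions.

## II. THE GNN AND ITS LAYERED FORM

Each neuron $i$ of a GNN has a nonnegative integer potential. While the potential is positive the neuron fires at rate $r(i)>0$, losing one unit each time. The spike reaches neuron $j$ as an excitatory signal with probability $\omega^+(i,j)/r(i)$, or as an inhibitory signal with probability $\omega^-(i,j)/r(i)$, or else leaves the network. The weights are therefore nonnegative, and

$$\sum_j\,[\omega^+(i,j)+\omega^-(i,j)]\le r(i).\tag{1}$$

An excitatory signal adds one unit of potential, and an inhibitory signal removes one if possible. Such signals also reach neuron $j$ from outside, in Poisson streams of rates $\Lambda(j)$ and $\lambda(j)$. Gelenbe [2] proved that if the equations

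$$q_j=\frac{\Lambda(j)+\sum_i q_i\,\omega^+(i,j)}{r(j)+\lambda(j)+\sum_i q_i\,\omega^-(i,j)}\tag{2}$$

have a solution with all $0\le q_j<1$, then the stationary potentials are independent and geometric, with means $A_j=q_j/(1-q_j)$.

A *layered GNN* is organized as follows.

- The input layer has $s$ neurons, with $\Lambda(i)=x_i$, $\lambda(i)=0$ and $r(i)=2$, so that $q_i=x_i/2$.
- Any finite number of hidden layers follow, and then an output layer of $m$ neurons. Every connection goes from one layer to the next.
- All $q_j$ are less than one for all $x\in[0,1]^s$.
- The $i$th output is $A_i+c_i$, the mean potential of the $i$th output neuron plus a clamping constant, a device introduced in [1].

We let $w(s,m)$ be the least $w$ such that the outputs of layered GNNs of width at most $w$ are uniformly dense in $C([0,1]^s,\mathbb R^m)$.

A *fractional map* is a map $\Psi$ with components $P_i/Q_i$, where $P_i$ and $Q_i$ are affine functions. Its domain is the open convex set $\Omega$ on which all $Q_i$ are positive. For fixed $z$ the equations $P_i-z_iQ_i=0$ are affine. Hence:

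**(F)** *Every fiber of a fractional map is the intersection of $\Omega$ with an affine subspace.*

By (2), each layer is a fractional map of the preceding one. The outputs are also a fractional map of the layer preceding them, since $q=P/Q$ gives $A=P/(Q-P)$.

We call $\Psi$ a *GNN map* if all coefficients of $P_i$ and $Q_i$ are nonnegative and $Q_i(0)>0$.

**Lemma 1:** Let $\Psi_L\circ\dots\circ\Psi_1$ be a composition of GNN maps with $s$ arguments and at least $m$ components. Its first $m$ components are the output potentials of a layered GNN whose $l$th hidden layer has one neuron for each component of $\Psi_l$.

*Proof:* All intermediate values $z$ are nonnegative and bounded on $[0,1]^s$. Represent each by $q=\kappa z$, with $\kappa>0$ so small that $q<1$. Give the $i$th output neuron the value $q=z_i/(1+z_i)$, so that $A_i=z_i$. In the variables $q$ all equations have the form (2), with $\lambda=0$ and $r>0$.

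Multiplying the numerator and denominator of (2) by a positive constant does not change $q_j$. Proceeding forward, do this in each layer with a constant so small that (1) holds for the preceding layer. ∎

## III. NARROW FEEDFORWARD GNN MODELS FOR FUNCTION APPROXIMATION

We begin with two technical results, one for each direction of the general bound. For a compact set $C\subset\mathbb R^s$, let $\widehat C$ be the union of $C$ and the bounded components of its complement. It is compact and lies in the convex hull of $C$. Enclosure arguments of the following kind were used for rectified linear units in [7].

**Lemma 2:** Let $\Psi$ be a fractional map from $\mathbb R^s$ to $\mathbb R^s$ whose domain contains the compact set $C$. Then $\Psi(\widehat C)\subset\widehat{\Psi(C)}$.

*Proof:* The set $O=\widehat C\setminus\Psi^{-1}(\Psi(C))$ is open. Suppose that two distinct points of $O$ have the same image. The line through them leaves the bounded open set $\widehat C\setminus C$ at a point of $C$. By (F) that point has the same image, contrary to the definition of $O$.

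Thus $\Psi$ is injective on $O$, and $\Psi(O)$ is open by invariance of domain. Also $\Psi(O)=\Psi(\widehat C)\setminus\Psi(C)$ is bounded and relatively closed in the complement of $\Psi(C)$. It is therefore a union of bounded components of that complement. ∎

In our constructions signed quantities are carried with an additive offset, which the clamping constants remove at the end. For $w\ge2$, let $\mathcal M_w$ be the class of continuous maps $\Phi:\mathbb R^w\to\mathbb R^w$ with the following property. For every compact $K$, every $c$ with $K+c\subset(0,\infty)^w$ and every $\epsilon>0$, there are a vector $c'$ and a composition $N$ of GNN maps from $\mathbb R^w$ to $\mathbb R^w$ such that

$$|N(y+c)-\Phi(y)-c'|<\epsilon\qquad(y\in K).\tag{3}$$

Adding nonnegative constants is a GNN map, so offsets can always be increased. A *shear* is a map that adds to one coordinate a continuous function of the other coordinates.

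**Lemma 3:** The class $\mathcal M_w$ is closed under locally uniform limits and under composition. It contains all shears and all affine maps.

*Proof:* Closure under limits is immediate. For $\Phi_2\circ\Phi_1$, let $K_2$ be a compact neighborhood of $\Phi_1(K)$. Apply (3) to $\Phi_1$, with an error chosen by the uniform continuity of $\Phi_2$ on $K_2$. Increase $c'$ until $K_2+c'$ is positive, and apply (3) to $\Phi_2$ on $K_2$.

For a shear of the first coordinate, write $y+c=(z_1,z')$. Let $Q=1+a\cdot z'$ with $a\ge0$, and let $P$ be $t$ or $t(Q-1)$, with $t\ge0$. Apply in turn the three GNN maps that copy $z'$ and replace the current first coordinate $z_1$ by

$$\frac1{\eta+z_1},\qquad \frac{Q}{\eta+z_1},\qquad \frac{z_1+P}{Q}.$$

As $\eta\downarrow0$ the result tends to $z_1+P/Q$, uniformly on compact subsets of $(0,\infty)^w$. Here $P/Q$ is $t/Q$ or $t-t/Q$. Up to a constant, we can thus add any real linear combination of the functions $1/(1+a\cdot z')$ with $a\ge0$.

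These combinations are dense in the continuous functions on any compact subset of the positive orthant. Indeed, if a signed measure annihilates them, Taylor expansion at $a=0$ shows that all its moments vanish. So all shears belong to $\mathcal M_w$.

Permutations and positive scalings of coordinates are GNN maps and belong to $\mathcal M_w$. Together with shears they generate the invertible affine maps, and the other affine maps are limits of these. ∎

The map $x\mapsto(x,0)+(1,\dots,1)$ is a GNN map. By Lemma 1, to prove $w(s,m)\le w$ it therefore suffices to approximate each target by the first $m$ components of $\Phi(x,0)$, with $\Phi\in\mathcal M_w$.

**Theorem 1:** For all $s,m\ge1$ we have $\max(s+1,m)\le w(s,m)\le s+m$. In particular $w(s,1)=s+1$.

*Proof:* Extend the target $f$ continuously to $\mathbb R^s$. By Lemma 3 the map $(x,y)\mapsto(y+f(x),x)$ belongs to $\mathcal M_{s+m}$, which gives the upper bound.

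Next suppose that the width is at most $s$. Keep only the first output, and pad every layer to $s$ coordinates with constants. Apply Lemma 2 layer by layer, starting with the boundary of the cube as $C$. It follows that every value of the output lies between its minimum and maximum on the boundary. The function $\max_i|x_i-\frac12|$ equals $\frac12$ on the boundary and $0$ at the center, so it cannot be approximated with error less than $\frac14$.

Finally let $m>s+1$, and suppose that the width is less than $m$. The outputs are then fractions $P_i/Q_i$ in at most $m-1$ variables. Put $n=m^{m-1}$. If $R$ is a polynomial of degree at most $n$ in each of $m$ variables, then $R(P_1/Q_1,\dots,P_m/Q_m)\prod_i Q_i^n$ is a polynomial of degree at most $mn$. Since $(mn+1)^{m-1}<(n+1)^m$, some such $R\ne0$ vanishes on all output values.

Evaluation of these polynomials $R$ on the grid $\{0,\dots,n\}^m$ is an invertible linear map, and remains so when the grid points are moved slightly. A target whose range contains the grid is therefore not a limit of such networks. ∎

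The value $s+1$ is the same for the two-neuron outputs $A_1-A_2$ and $A_1+A_2+c$ used in [1]. For the upper bound, take $A_2$ constant. For the lower bound with $s\ge2$, treat $(A_1,A_2)$ as the last fractional map. For $s=1$, width one gives only rational functions of degree at most two.

### A. Function Approximation with $m$ Outputs and Width $m$

We first construct the operation that distinguishes the GNN from the MLP. For $k\ge1$ let $E$ be the $(2k-1)\times k$ Vandermonde matrix with entries $E_{ij}=i^{\,j-1}$. Define the Hankel matrix

$$H(a)=E^T\operatorname{diag}(a)\,E,\qquad a\in\mathbb R^{2k-1}.$$

**Lemma 4:**

(a) For every nonzero $v\in\mathbb R^k$, the linear map $a\mapsto H(a)v$ is onto $\mathbb R^k$.

(b) If $w\ge3k-1$, the map $(a,v)\mapsto(a,H(a)v)$, with any further coordinates unchanged, belongs to $\mathcal M_w$.

*Proof:* (a) The entries of $Ev$ are values of a nonzero polynomial of degree less than $k$, so at least $k$ of them are nonzero. The vector $H(a)v$ is the combination of the rows of $E$ with coefficients $a_i(Ev)_i$, and any $k$ rows span $\mathbb R^k$.

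(b) Let the incoming values be $a+\alpha$ and $v+\beta$, where we may assume that the offsets are nonnegative. Put $t=E(v+\beta)$. For $\eta>0$, use the GNN map that copies the further coordinates and has the components

$$z_i=\frac{(a_i+\alpha_i)+\eta\alpha_it_i}{1+\eta t_i}=\alpha_i+\frac{a_i}{1+\eta t_i},\qquad z'=E^T(a+\alpha).\tag{4}$$

Uniformly on the given compact set,

$$z-\alpha=a+O(\eta),\qquad (z'-E^Tz)/\eta=H(a)(v+\beta)+O(\eta).$$

Fix a small $\eta$, and follow (4) by the map

$$(z,z')\mapsto\big(z-\alpha,\ (z'-E^Tz)/\eta-H(z-\alpha)\beta\big).$$

This map is affine, so Lemma 3 applies to it. ∎

We shall twice use the following extension principle.

**(E)** *Let $F$ be a smooth immersion near a compact set $B$. Let $h$ be a smooth vector function that vanishes near each point of $B$ sharing its image with another point of $B$. Then $h=\tilde h\circ F$ on $B$ for some smooth, compactly supported $\tilde h$.*

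Indeed, near a point with exactly one preimage in $B$, compose $h$ with a local left inverse of $F$. Near any other point take zero. A partition of unity combines these choices.

The next lemma uses the decomposition of vector fields due to Andersén and Lempert [11]. Realizing embeddings by narrow networks is the approach taken for the MLP in [8].

**Lemma 5:** Let $w\ge3$.

(a) The flow maps of a smooth, compactly supported, possibly time-dependent vector field on $\mathbb R^w$ belong to $\mathcal M_w$.

(b) Let $B\subset\mathbb R^s$ be a closed ball centered at $0$, and let $G:B\to\mathbb R^w$ be a smooth injective immersion. Then $G(x)=\Phi(x,0)$ for some $\Phi\in\mathcal M_w$.

*Proof:* (a) Call a polynomial vector field $X$ *attainable* if there are maps $\Phi_h\in\mathcal M_w$ with $\Phi_h(y)=y+hX(y)+O(h^2)$ on compact sets as $h\downarrow0$. By Lemma 3, this property is preserved by sums and by linear changes of coordinates. It holds for all multiples of $\ell(y)^ne$, where $\ell$ is linear and $\ell(e)=0$, because these fields generate shears in suitable coordinates.

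It also holds for $g(y_1)y_2e_2$, where $g$ is a polynomial and $e_i$ denotes the $i$th unit vector. To see this, replace $y_3$ by $\eta y_3+1+hg(y_1)$, multiply $y_2$ by this coordinate using Lemma 4 with $k=1$, restore $y_3$, and let $\eta\to0$.

Powers of linear forms span the polynomials, so it remains to treat multiples of $y_1^ne_1$ with $n\ge1$. Write

$$y_1^ne_1=\big(y_1^ne_1-ny_1^{n-1}y_2e_2\big)+ny_1^{n-1}y_2e_2 .$$

The last term has just been treated. The bracket is $(\partial_2R)e_1-(\partial_1R)e_2$ for $R=y_1^ny_2$. Expanding $R$ in powers of linear forms in $y_1,y_2$ expresses it as a combination of fields $\ell^ne$ with $\ell(e)=0$. So every polynomial field is attainable.

Now fix a ball containing, with a margin, all trajectories of the given field that start in a given compact set. Divide time into finitely many intervals, on each of which the field is within $\epsilon$ of a polynomial field on this ball. A step $\Phi_h$ for that polynomial field differs from the exact flow over time $h$ by at most $\epsilon h+O(h^2)$. By Gronwall's inequality the total error is at most $C\epsilon+O(h)$, where $C$ depends only on the given field and the total time.

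(b) Put $G_t(x)=(G(tx)-G(0))/t$ for $0<t\le1$, and $G_0=DG(0)$. This is a smooth family of injective immersions. Apply (E) to the map $(t,x)\mapsto(t,G_t(x))$ and the function $\partial_tG_t(x)$. We obtain a vector field whose flow carries the linear map $G_0$ to $G-G(0)$. Now use (a) and Lemma 3. ∎

Dimensions below are those of semialgebraic sets [12, Sec. 2.8]. They add under products and do not increase under polynomial maps. A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ has empty interior. A *cone* will mean a semialgebraic set closed under multiplication by real numbers. Projecting repeatedly along a direction outside the current cone gives:

**(P)** *If a cone in $\mathbb R^n$ has dimension at most $p\le n$, some linear surjection onto $\mathbb R^p$ sends none of its nonzero points to zero.*

**Lemma 6:** Let $Z\subset\mathbb R^p$ be compact and semialgebraic, with $2\dim Z+2\le p$. Every continuous $g:Z\to\mathbb R^p$ is a uniform limit on $Z$ of compositions of invertible linear maps and polynomial shears.

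*Proof:* We correct the coordinates one at a time. Let $\psi$ be the composition constructed so far, and put $Z'=\psi(Z)$. The cone $\{t(y-y'):t\in\mathbb R,\ y,y'\in Z'\}$ has dimension less than $p$. Choose $e$ outside it, close to $e_i$, with $i$th coordinate equal to one.

The projection $\pi(y)=y-y_ie$ is injective on $Z'$. Hence $g_i(\psi^{-1}(y))-y_i$ is a continuous function of $\pi(y)$ on $Z'$, and we can approximate it by a polynomial $R(\pi(y))$. The map $y\mapsto y+R(\pi(y))e$ is a polynomial shear in suitable linear coordinates, and it corrects the $i$th coordinate. The size of the correction is bounded independently of $e$. Taking $e$ close enough to $e_i$ therefore disturbs the other coordinates as little as we wish. ∎

The following lemma shows how an injective map can be turned into one with prescribed self-intersections.

**Lemma 7:** Let $T\subset\mathbb R^s$ be compact, and let $U:T\to\mathbb R^p$ and $V:T\to\mathbb R^k$ be continuous, with $p\ge2k-1$. Suppose that:

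- $(U,V)$ is injective;
- $U$ is locally injective and takes no value more than twice;
- the set $Z$ of values that $U$ takes twice is semialgebraic, with $2\dim Z+2\le p$.

Then for every continuous $W:T\to\mathbb R^k$, the map $(U,W)$ is a uniform limit of maps $\Phi\circ(U,V)$ with $\Phi\in\mathcal M_{p+k}$.

*Proof:* The pairs $x\ne x'$ with $U(x)=U(x')$ form a compact set, by local injectivity. For each such pair $V(x)\ne V(x')$. By Lemma 4(a), the linear system

$$H(a)\,\big(V(x)-V(x')\big)=W(x)-W(x')$$

in the unknown $a$ has full row rank. Its solution of least norm depends continuously on the pair, and is unchanged when $x$ and $x'$ are exchanged. It therefore defines a continuous function $a:Z\to\mathbb R^{2k-1}$.

Fix $\epsilon>0$. Lemma 6 gives a composition $\psi$ whose first $2k-1$ components $\tilde a$ are so close to $a$ on $Z$ that

$$R(x)=W(x)-H\big(\tilde a(U(x))\big)V(x)$$

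varies by less than $\epsilon$ on each fiber of $U$. By compactness, each point of $U(T)$ has a neighborhood on whose preimage $R$ is within $\epsilon$ of a constant. A partition of unity yields a continuous $b:\mathbb R^p\to\mathbb R^k$ with $|R-b\circ U|<\epsilon$ on $T$. Put

$$\Phi(u,v)=\big(u,\ H(\tilde a(u))v+b(u)\big).$$

Then $\Phi\circ(U,V)$ is within $\epsilon$ of $(U,W)$. The map $\Phi$ is obtained by applying $\psi$ to $u$, then the map of Lemma 4(b), then $\psi^{-1}$, and finally $k$ shears. Hence $\Phi\in\mathcal M_{p+k}$. ∎

Our last preparation is a standard general position statement. Approximation by immersions is due to Hirsch [13], and the spirals used below are those of Nash [14].

**Lemma 8:** Let $2m>3s$, and let $B\subset\mathbb R^s$ be a closed ball. Every continuous $f:B\to\mathbb R^m$ is a uniform limit of polynomial maps $F$ such that:

- $F$ is an immersion on $B$;
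- $F$ takes no value three times;
- $F(x)-F(x')$ has surjective derivative in $(x,x')$ wherever it vanishes with $x\ne x'$.

*Proof:* Start with a smooth approximation $F$, and suppose that $\partial_1F,\dots,\partial_{i-1}F$ are independent on $B$. Their orthogonal complement is a vector bundle of rank at least two, which is trivial because $B$ is contractible. Choose smooth orthonormal sections $n_1,n_2$, and add to $F$ the term

$$\eta\,(n_1\cos Nx_i+n_2\sin Nx_i).$$

The first $i-1$ derivatives change by $O(\eta)$, uniformly in $N$. The new $i$th derivative, divided by $N\eta$, is a unit vector in the complement plus $O(1/(N\eta))$. Taking $\eta$ small and then $N$ large makes the first $i$ derivatives independent. After $s$ steps we have an immersion, which we approximate in the $C^1$ norm by a polynomial map.

Now add a small polynomial map of degree at most two. The values of such maps at three distinct points can be prescribed freely. By the parametric form of Sard's theorem, for almost every choice $0$ is a regular value of both

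$$F(x)-F(x')\qquad\text{and}\qquad\big(F(x)-F(x'),\ F(x)-F(x'')\big)$$

on tuples of distinct points. Since $3s<2m$, the second map has no zeros. ∎

We can now prove the main result. The idea of working in a neighborhood of a cone over the self-intersections is borrowed from embedding theory [15].

**Theorem 2:** If $m\ge5s/3+1$, then $w(s,m)=m$.

*Proof:* The lower bound is in Theorem 1. For the upper bound, note that $m\ge3$. Extend the target to a closed ball $B$ centered at $0$ and containing the cube, and approximate it by a map $F$ as in Lemma 8. It suffices to approximate $F$ on $B$ by maps $\Phi(x,0)$ with $\Phi\in\mathcal M_m$.

If $m>2s$, the last property in Lemma 8 forces $F$ to be injective, and Lemma 5(b) applies. Otherwise put

$$d=2s-m,\qquad k=d+1,\qquad p=m-k=2s-2d-1.$$

The hypothesis says that $s\ge3d+3$, and therefore

$$p\ge s+d+2\ge4d+5.\tag{5}$$

*Step 1: Choice of coordinates.* Let $\Delta$ be the set of pairs $x\ne x'$ in $B$ with $F(x)=F(x')$. It is semialgebraic of dimension at most $d$, and it is compact because $F$ is an immersion. The set

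$$Y=\{0\}\cup\{tx:\ 0\le t\le1,\ (x,x')\in\Delta\}$$

is compact, semialgebraic and star-shaped about $0$, with dimension at most $d+1$. The cones

$$\{t(F(x)-F(x')):t\in\mathbb R,\ x,x'\in Y\},\qquad\{DF(x)\xi:x\in Y,\ \xi\in\mathbb R^s\}$$

have dimensions at most $2d+3$ and $s+d+1$. By (5), we can apply (P) to their union. After a linear change of coordinates in $\mathbb R^m$, which Lemma 3 permits, we can thus write $F=(U,W)\in\mathbb R^p\times\mathbb R^k$ with two properties. The map $U$ is an immersion at every point of $Y$, and points of $Y$ with the same value of $U$ have the same value of $F$.

The cone $\{t(x-x'):t\in\mathbb R,\ (x,x')\in\Delta\}$ has dimension at most $k$. By (P) there is a linear map $V:\mathbb R^s\to\mathbb R^k$ with $V(x)\ne V(x')$ for all $(x,x')\in\Delta$.

*Step 2: Computing $F$ near $Y$.* Let $T=\{x\in B:\operatorname{dist}(x,Y)\le\rho\}$. We claim that Lemma 7 applies on $T$ when $\rho>0$ is small.

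For small $\rho$ the map $U$ is an immersion on $T$. Distinct points of $T$ with the same value of $U$ are then separated by a positive distance that does not shrink with $\rho$. If $U$ took some value three times on $T$ for arbitrarily small $\rho$, a limit would give three distinct points of $Y$ with the same value of $F$. This is excluded by Lemma 8.

In the same way, the pairs $x\ne x'$ in $T$ with $U(x)=U(x')$ approach $\Delta$ as $\rho\to0$. So for small $\rho$, every such pair satisfies $V(x)\ne V(x')$, and $U(x)-U(x')$ has surjective derivative there. Thus $(U,V)$ is an injective immersion on $T$, and these pairs form a semialgebraic set of dimension at most $2s-p=2d+1$. By (5),

$$2\dim Z+2\le4d+4\le p\qquad\text{and}\qquad 2k-1\le p.$$

This proves the claim. We fix such a $\rho$.

*Step 3: Shrinking the ball into $T$.* Choose a smooth $\chi:\mathbb R^s\to[0,1]$ that vanishes near $Y$ and equals one at distance at least $\rho$ from $Y$. Let $\phi_t$ be the flow of $X(x)=-\chi(x)x$. Both $B$ and $T$ are star-shaped about $0$, so they are invariant for $t\ge0$. A trajectory in $B$ that has not yet entered $T$ contracts like $e^{-t}$, and $T$ contains a neighborhood of $0$. Hence $\phi_\tau(B)\subset T$ for some $\tau$.

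The field $X$ vanishes near both points of every pair in $\Delta$. By (E) there is a smooth, compactly supported field $\tilde X$ on $\mathbb R^m$ with $\tilde X(F(x))=DF(x)X(x)$ on $B$. Its flow satisfies $\tilde\phi_t\circ F=F\circ\phi_t$ for $t\ge0$, so

$$F=\tilde\phi_\tau^{-1}\circ(U,W)\circ\phi_\tau\qquad\text{on }B.\tag{6}$$

*Step 4: Assembly.* The map $(U,V)\circ\phi_\tau$ is an injective immersion of $B$. By Lemma 5(b) it equals $\Phi_0(x,0)$ for some $\Phi_0\in\mathcal M_m$. By Step 2 and (6), $F$ is a uniform limit of maps $\tilde\phi_\tau^{-1}\circ\Phi\circ\Phi_0(x,0)$ with $\Phi\in\mathcal M_m$. By Lemmas 5(a) and 3, these compositions belong to $\mathcal M_m$. ∎

Adding dummy outputs to the target shows that $w(s,m)\le\max(m,\lceil5s/3\rceil+1)$ for all $s$ and $m$.

### B. Comparison with the Multilayer Perceptron

An MLP of width at most $w$ is an alternating composition of affine maps and maps $y\mapsto(\sigma_1(y_1),\dots,\sigma_w(y_w))$, beginning and ending with an affine map. We allow every neuron its own continuous activation function, which may depend on the target.

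The lower bound below is included as a yardstick for Theorem 2. Its method, passing to an injective map and obstructing it by a double covering, is in the line of [8], [10].

**Lemma 9:** Let $f:[0,1]^s\to\mathbb R^m$ be continuous, and let $m+j>s$. Suppose that $\xi\mapsto x(\xi)$ maps the sphere $S^j$ continuously into an open subset of $(0,1)^s$ on which $f$ is smooth, and that for every $\xi$:

- $x(\xi)\ne x(-\xi)$ and $f(x(\xi))=f(x(-\xi))$;
- the ranges of $J_\xi=Df(x(\xi))$ and $J_{-\xi}$ together span $\mathbb R^m$.

Then $f$ is not a uniform limit of MLPs of width less than $m+j$.

*Proof:* Put $w=m+j-1\ge s$. Call a map from the cube to $\mathbb R^w$ *liftable* if it is a uniform limit of the first $w$ components of continuous injections into $\mathbb R^{w+1}$. Affine maps are liftable. Following a liftable map by an affine map of $\mathbb R^w$ preserves the property, since invertible maps are dense. So does applying an activation $\sigma$ to one coordinate, because

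$$(y_1,\dots,y_w,t)\mapsto(\sigma(y_1)+\eta t,\ y_2,\dots,y_w,\ y_1)$$

is injective for every $\eta>0$. The map to the last hidden layer is therefore liftable.

Regard the final affine map as defined on $\mathbb R^{w+1}=\mathbb R^{m+j}$, perturb it to be onto, and complete it to an affine bijection. If $f$ were a limit of such MLPs, we would obtain continuous injections $(g,h):[0,1]^s\to\mathbb R^m\times\mathbb R^j$ with $g$ arbitrarily close to $f$.

For small $b\in\mathbb R^m$ define

$$x(\xi,b)=x(\xi)+J_\xi^T\big(J_\xi J_\xi^T+J_{-\xi}J_{-\xi}^T\big)^{-1}b,$$

and for any function $g$ write $\delta g=g(x(\xi,b))-g(x(-\xi,-b))$. Then $\delta f=b+O(|b|^2)$. Fix $0<\rho<1$ such that, for $|b|\le\rho$, the two points are distinct points of the cube and $|\delta f-b|\le\rho/4$. Take $(g,h)$ as above with $|g-f|<\rho/8$, so that $|\delta g-b|<\rho/2$.

Let $\chi(b)\in[0,1]$ be continuous and even, equal to one for $|b|\le\rho/2$ and to zero for $|b|\ge\rho$. Write the points of $S^{m+j}$ as $(\sqrt{1-|b|^2}\,\xi,\ b)$. The formula

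$$\big(b+\chi(b)(\delta g-b),\ \chi(b)\,\delta h\big)$$

defines a continuous odd map from $S^{m+j}$ to $\mathbb R^{m+j}$. By the Borsuk–Ulam theorem it has a zero. At that zero $|b|<\rho/2$, so $\chi=1$ and $\delta g=\delta h=0$. This contradicts the injectivity of $(g,h)$. ∎

**Theorem 3:** Let $s<m\le2s$. Some continuous $f:[0,1]^s\to\mathbb R^m$ is not a uniform limit of MLPs with continuous activations and width less than $s+\lfloor m/2\rfloor$.

*Proof:* Put $j=\lfloor(2s-m)/2\rfloor$. Then $m+j=s+\lfloor m/2\rfloor$, $j<s$ and $2j+1\le m$. Regard $\xi\in S^j$ as the coefficient vector of a polynomial of degree at most $j$. Let $e(\xi)\in\mathbb R^m$ be the coefficient vector of its square, padded with zeros. The map $e$ is even, and it is an immersion because a product of nonzero polynomials is nonzero.

Embed $S^j\times\{z\in\mathbb R^{s-j}:|z|\le1\}$ smoothly in the interior of the cube. On this set define

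$$f(\xi,z)=e(\xi)+M(\xi)z,\qquad M(\xi)=M_0+\sum_{i=1}^{j+1}\xi_iM_i,$$

where the $M_i$ are $m\times(s-j)$ matrices, and extend $f$ continuously to the cube. Take $x(\xi)=(\xi,0)$. Lemma 9 applies if, for every $\xi$, the matrix $[M(\xi),M(-\xi)]$ maps onto the quotient of $\mathbb R^m$ by the $j$-dimensional range of $De(\xi)$.

For fixed $\xi$, this matrix is a surjective linear function of the parameters $M_i$. The parameters for which the condition fails at $\xi$ therefore form an algebraic set of codimension

$$2(s-j)-(m-j)+1\ge j+1.$$

Since $\xi$ ranges over a set of dimension $j$, some choice of parameters works for all $\xi$. ∎

Theorems 2 and 3 show that the GNN is strictly narrower whenever $5s/3+1\le m\le2s-2$. For instance, with $300$ inputs and $501$ outputs, a GNN of width $501$ is universal, while an MLP needs width at least $550$.

The operation of Lemma 4 already shows the difference. For $k\ge2$, the map $(a,v)\mapsto(a,H(a)v)$ on $[-2,2]^{3k-1}$ satisfies Lemma 9, after rescaling the cube, with $x(\xi)=(0,\xi)$ and $j=k-1$. It needs MLP width at least $4k-2$, whereas GNN width $3k-1$ suffices.

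### C. Networks with a Single Input

The lower bound $\max(s+1,m)$ of Theorem 1 is not always attained. The following theorem gives an exception, parallel to the one found for rectified linear units in [7].

**Theorem 4:** We have $w(1,1)=2$, $w(1,2)=3$, and $w(1,m)=m$ for $m\ge3$.

*Proof:* By Theorems 1 and 2, it remains only to exclude width two when $m=2$.

Let $f$ be a plane curve that traces two overlapping simple loops on disjoint parameter intervals. Each loop is closed by a transversal self-crossing, and the crossing point of each lies inside the other. Transversal crossings of plane curves persist under small continuous perturbations. Hence every $g$ close enough to $f$ has parameters $a_i<b_i$, for $i=1,2$, with $g(a_i)=g(b_i)$ and the following property: the loop $g|_{[a_1,b_1]}$ avoids $g(a_2)$ and has winding number $\pm1$ about it, and the same holds with the indices exchanged.

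Suppose that such a $g$ is the output of a network of width at most two. Pad all layers to two coordinates, and let $g_l$ be the map from the input to layer $l$, the last of these maps being $g$. Let $l_i$ be the first layer at which $a_i$ and $b_i$ have the same image. This is not the input layer. By symmetry, assume $l_1\le l_2=l$. Let $\Psi$, with domain $\Omega$, be the fractional map that leads to layer $l$.

Close the arc $g_{l-1}|_{[a_1,b_1]}$ by the segment joining its ends, which may be a single point. By (F), $\Psi$ is constant on this segment. The resulting loop avoids the fiber of $\Psi$ through $g_{l-1}(a_2)$. That fiber contains the different point $g_{l-1}(b_2)$, so it is the intersection of $\Omega$ with a line. The loop thus lies in one of the two convex pieces into which the fiber cuts $\Omega$, and contracts there. Consequently $g_l|_{[a_1,b_1]}$ has winding number zero about $g_l(a_2)$.

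The winding number stays zero at each later layer. If the fiber through the image of $a_2$ is a line, the same argument applies. If it is a single point, a loop of winding number zero contracts in the convex domain with that point removed. In both cases the image of the contraction avoids the next image of $a_2$. At the output this contradicts the winding number $\pm1$. ∎

## IV. CONCLUSIONS

The universal approximation theorem of [1] holds with a width that depends only on the numbers of inputs and outputs. For layered GNNs we have found the least such width when there is one output, when there is one input, and when $m\ge5s/3+1$. For $5s/3+1\le m\le2s-2$ it is smaller than the width required by any perceptron with continuous activations. The saving comes from the division of excitation by inhibition in the stationary equations of the spiked model.

Our constructions place no bound on the depth, the range of firing rates or the clamping constants. For $s\ge2$ and $2\le m<5s/3+1$ we have shown only that

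$$\max(s+1,m)\le w(s,m)\le\min\big(s+m,\ \lceil5s/3\rceil+1\big),$$

and the exact value in this range remains open.
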